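# Covert Throughput Over Quantum State-Dependent Channels: A Polynomial Gain from Non-Causal Entangled State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the covert throughput exponents of all finite-dimensional memoryless quantum state-dependent channels whose transmitter holds a system correlated with the channel state. We assume a shared secret key and measure covertness in trace distance. The error and covertness parameters are positive and sum to less than one. Either nothing can be sent when these parameters are small, or $n$ channel uses carry $n^{\gamma_{\rm c}}$ bits with causal state information and $n^{\gamma_{\rm nc}}$ bits with non-causal state information, up to logarithmic factors. We give single-letter formulas for both exponents, and the exact non-causal order whenever they differ. The pairs that occur are precisely the rational pairs with $1/2\le\gamma_{\rm c}\le\gamma_{\rm nc}\le(1+\gamma_{\rm c})/2$. The exponents coincide whenever the state information is separable, so a polynomial gain requires entanglement with the channel. For one channel with binary input, binary outputs and a qubit state, causal encoders send $O(\sqrt n\log n)$ covert bits, while non-causal encoders send $\Theta(n^{3/4})$ bits without any key.

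## I. Introduction

A covert transmission must be decodable by the receiver and undetectable by a warden. Over classical memoryless channels, this typically limits $n$ channel uses to $\Theta(\sqrt n)$ bits [2]–[4]. Channel state information (CSI) at the transmitter can lift the throughput to $\Theta(n)$, whether it is causal or non-causal [5], [6].

The square-root law also governs typical classical-quantum channels [7], [8]. Entanglement with the receiver can add a logarithmic factor [9], and sufficient conditions for a positive rate over quantum channels without state are given in [10]. The work closest to ours is that of ZivariFard, Chou and Wang [1], in which the transmitter is entangled with the channel itself. They obtain positive rates from input ensembles that reproduce the warden's innocent output exactly. Their converses concern classical channels, and they raise causal CSI as a direction for further work. This leaves three questions. When is a positive rate possible? What can be sent when it is not? And does entangled CSI allow anything that classical CSI cannot?

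In this paper, we answer these questions for finite-dimensional channels with a shared key. Theorems 1 and 2 give the throughput exponents for causal and non-causal CSI. Each direction of the joint input space has a rational *level*, which measures how often it can be used covertly. A coherence between two directions gives a causal encoder the *minimum* of their levels. It gives a non-causal encoder their *average*, provided that it affects a part of the state that the receiver otherwise gets without noise. Theorem 3 lists all possible pairs of exponents and shows that the gap vanishes for separable CSI. We also obtain a necessary and sufficient condition for a positive rate, and we remove the key in the non-causal case whenever the covert secret key capacity of [1] is positive. To our knowledge, no polynomial separation between causal and non-causal CSI was previously known in covert communication.

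Our non-causal scheme is a Gel'fand–Pinsker code [11]–[13]. The new point is to operate it where $I(U;B)$ and $I(U;S)$ are large and almost cancel. Their difference is then linear in an amplitude whose square is all that the warden sees. The converses allow arbitrary entangled codewords. They use the finite de Finetti theorem [15], a low-degree filter inspired by proofs of area laws [16], and universal recovery maps [17].

Two further lines of work are related to our proofs. Fractional exponents are familiar from error bounds for linear matrix inequalities [14]. Complete strong data processing inequalities for symmetric channels are proved in [18], [19], and we borrow from [19] the idea of iterating a channel until it dominates its limit.

*Notation:* Logarithms are natural. Maps act as the identity on systems that are not mentioned, and $\mathcal N^\dagger$ is the adjoint of $\mathcal N$. The dimension of a system $X$ is $d_X$, and $\mathbb D$ is the relative entropy. For positive operators, $F(X,Y)=\|\sqrt X\sqrt Y\|_1$ and $\mathsf d(X,Y)^2=\operatorname{Tr}X+\operatorname{Tr}Y-2F(X,Y)$. The Bures metric $\mathsf d$ is the least distance between purifying vectors. It contracts under channels, and its square is jointly convex. Constants $C$ may change from line to line. They never depend on $n$, on the code, or on the dimension of a reference system.

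## II. Problem Statement

### A. Codes

A channel $\mathcal N_{AS\to BE}$ maps the input $A$ and the state $S$ to the receiver's output $B$ and the warden's output $E$. Its marginals are $\mathcal N_B$ and $\mathcal N_E$. For each use, the transmitter holds the part $\bar S$ of a fresh copy of $\rho_{\bar SS}$. A silent transmitter sends $\phi_0$, and the warden then receives $\rho_0=\mathcal N_E(\phi_0\otimes\rho_S)$.

We take $\rho_{\bar SS}$ pure and $\rho_S>0$. This loses no generality. Any $\rho_{\bar SS}$ arises from a minimal purification of $\rho_{\bar S}$ through a channel on the purifying system, which we absorb into $\mathcal N$. If $\rho_{\bar SS}$ is separable, that channel can be chosen to measure and prepare.

**Definition 1.** An $(n,\epsilon,\delta)$ code consists of:

- a uniform message $M\in\mathcal M$ and a finite key $K$ hidden from the warden, independent of each other and of the CSI;
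- an encoding channel $\bar S^n\to A^n$ for each message and key;
- a decoding measurement on $B^n$ for each key.

Its average error probability is at most $\epsilon$, and the warden's average state satisfies $\frac12\|\hat\rho_{E^n}-\rho_0^{\otimes n}\|_1\le\delta$. The code is *causal* if the encoder, which may have quantum memory, outputs each $A_k$ before acting on $\bar S_{k+1}^n$.

Let $T_{\rm c}(n)$ and $T_{\rm nc}(n)$ be the largest $\log|\mathcal M|$ over causal codes and over all codes, respectively. Throughout, $\epsilon,\delta>0$ are fixed and $\epsilon+\delta<1$.

### B. Levels and Exponents

Define the idle channel to the receiver, and the deviation from it, by
$$\mathcal L_B(\tau)=\mathcal N_B(\phi_0\otimes\tau),\qquad \Delta_B=\mathcal N_B-\mathcal L_B\circ\operatorname{Tr}_A .$$
Define $\mathcal L_E$ and $\Delta_E$ in the same way. Let $\sigma=\mathcal L_B(\rho_S)$, let $\Pi$ and $\Pi_E$ project onto the supports of $\sigma$ and $\rho_0$, and put $\Pi^\perp=\mathbb I-\Pi$. Since $\rho_S>0$, the idle channels map into these supports. With $Q=\mathcal N_E^\dagger(\mathbb I-\Pi_E)$, define
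$$\mathcal S_t=\big\{\text{states }\xi_{AS}:\ \|\Delta_E(\xi)\|_2^2+\operatorname{Tr}[Q\xi]\le t\big\}.$$

**Lemma 1.** *There are unique rationals $1=g_1>\dots>g_r\ge0$ and nonzero orthogonal projections $P_1,\dots,P_r$ summing to $\mathbb I_{AS}$ with the following property. Put $\Gamma_t=\sum_it^{1-g_i}P_i$. For some $C_0\ge1$ and all $t\in(0,1]$,*
$$\xi\le C_0\Gamma_t\ \text{ for all }\xi\in\mathcal S_t,\qquad \xi_t\ge\Gamma_t/C_0\ \text{ for some }\xi_t\in\mathcal S_t. \tag{1}$$
*Moreover, no $g_i$ lies in $(0,\frac12)$, and $\sum_{g_i>0}P_i$ projects onto $\ker Q$.*

*Proof.* See Appendix A.

We call $g_i$ the level of $P_i$. Informally, a covert codeword occupies $P_i$ in at most about $n^{g_i}$ positions.

Let $\mathcal R_0(X)=\rho_S^{1/2}\mathcal L_B^\dagger(\sigma^{-1/2}X\sigma^{-1/2})\rho_S^{1/2}$ be the Petz map. Then $\mathcal L_B\circ\mathcal R_0$ is a channel on the support of $\sigma$, and it fixes $\sigma$. Define
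$$\mathcal A=\{b=\Pi b\Pi:\ (\mathcal L_B\circ\mathcal R_0)^\dagger(b)=b\}.$$
By the structure theorem for fixed points [20, Thm. 6.14], the support of $\sigma$ decomposes as $\bigoplus_a\mathcal H_a\otimes\mathcal H'_a$ so that, for some states $\nu_a>0$,
$$\mathcal A=\Big\{\bigoplus_aX_a\otimes\mathbb I\Big\},\qquad \operatorname{Fix}(\mathcal L_B\circ\mathcal R_0)=\Big\{\bigoplus_aX_a\otimes\nu_a\Big\}. \tag{2}$$
The algebra $\mathcal A$ describes the part of $S$ that reaches the receiver without noise when the transmitter is silent.

**Definition 2.** Let $\mathcal V$ be the set of pairs $(i,j)$ such that $P_i\Delta_B^\dagger(b)P_j\ne0$ for some operator $b$. Let $\mathcal V_0\subseteq\mathcal V$ contain the pairs for which $b$ can be chosen in $\mathcal A$. With empty maxima equal to zero, define
$$\gamma_{\rm c}=\max_{(i,j)\in\mathcal V}\min\{g_i,g_j\},\qquad \gamma_{\rm nc}=\max\Big\{\gamma_{\rm c},\ \max_{(i,j)\in\mathcal V_0}\frac{g_i+g_j}2\Big\}.$$
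If $\gamma_{\rm nc}>\gamma_{\rm c}$ and every maximizing pair in $\mathcal V_0$ includes the level $1$, set $\kappa=0$. Otherwise set $\kappa=1$.

Put $P=\sum_{g_i>\gamma_{\rm c}}P_i$. Then
$$\Delta_B(PXP)=0\ \text{ for all }X,\qquad 0\le\Delta_B^\dagger(\Pi^\perp)\le\mathbb I-P. \tag{3}$$
The first statement follows from Definition 2. The second follows from the first, since $\Delta_B^\dagger(\Pi^\perp)=\mathcal N_B^\dagger(\Pi^\perp)$ lies between $0$ and $\mathbb I$.

### C. Special Case: A Switch Channel

Let $A$ be a bit with innocent value $0$, and let $\bar SS$ be a maximally entangled pair of qubits.

- If $A=0$, the receiver gets the outcome of a Pauli $Z$ measurement on $S$, and the warden gets a fair coin.
- If $A=1$, the receiver gets a fair coin, and $S$ is measured in the basis $|\pm\rangle$. The warden gets a fair coin on outcome $+$, and the value $1$ on outcome $-$.

Here $Q=0$, and $\mathcal S_t$ consists of the states with $\langle1,-|\xi|1,-\rangle\le\sqrt{2t}$. So $|1,-\rangle$ has level $\frac12$ and its orthogonal complement has level $1$. Also $Z\in\mathcal A$, and the range of $\Delta_B^\dagger$ is spanned by $\Delta_B^\dagger(Z)=-|1\rangle\langle1|\otimes Z$. This operator only couples $|1,+\rangle$ with $|1,-\rangle$. Hence
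$$\gamma_{\rm c}=\tfrac12,\qquad\gamma_{\rm nc}=\tfrac34,\qquad\kappa=0 .$$

## III. Covert Communication with Causal CSI

**Theorem 1 (Causal Throughput).** *If $\gamma_{\rm c}>0$, then $\gamma_{\rm c}\ge\frac12$ and*
$$T_{\rm c}(n)=\Omega(n^{\gamma_{\rm c}}),\qquad T_{\rm c}(n)=O(n^{\gamma_{\rm c}}\log n).$$
*If $\gamma_{\rm c}=0$ and $\epsilon,\delta$ are below a channel-dependent constant, then $T_{\rm c}(n)=T_{\rm nc}(n)=0$ for all $n$.*

The bound $\gamma_{\rm c}\ge\frac12$ follows from Lemma 1. We prove the remaining claims below, assuming $\gamma_{\rm c}>0$ until the last paragraph of Section III-B.

### A. Achievability

For $\zeta_{AS}\ge0$ and a state $\tau_S\ge\zeta_S$, define the state
$$[\zeta,\tau]=\zeta+\phi_0\otimes(\tau-\zeta_S).$$
Its $S$-marginal is $\tau$, and
$$\mathcal N_B[\zeta,\tau]=\mathcal L_B(\tau)+\Delta_B(\zeta),\qquad \mathcal N_E[\zeta,\tau]=\mathcal L_E(\tau)+\Delta_E(\zeta). \tag{4}$$
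Since $\bar S$ purifies $S$, the transmitter can prepare any $[\zeta,\rho_S]$ by acting on $\bar S$ alone.

*Encoding:* Fix a small constant $\lambda>0$. By Definition 2, some pure state $e$ supported on $\sum_{g_i\ge\gamma_{\rm c}}P_i$ has $\Delta_B(e)\ne0$. By (1), we can write $\xi_{1/n}=qe+(1-q)e'$, where $e'$ is a state and $q=n^{\gamma_{\rm c}-1}/(2C_0)$.

The key marks each position independently with probability $q$, and supplies independent uniform bits $x_k$. In the first $\lfloor nq/2\rfloor$ marked positions, a binary codeword is added to these bits modulo two. The transmitter prepares $[\lambda x_ke,\rho_S]$ in marked positions and $[\lambda x_ke',\rho_S]$ elsewhere.

*Error Analysis:* There are enough marked positions with probability tending to one. In them, the receiver faces a fixed binary-input channel with distinct outputs. A code of constant rate therefore carries $\Omega(nq)$ bits with vanishing error.

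*Covertness Analysis:* The average input is $[\frac\lambda2\xi_{1/n},\rho_S]^{\otimes n}$. For small $\mu>0$, put $\omega=\rho_0+\mu\Delta_E(\xi_{1/n})$. Expanding $\operatorname{Tr}\sqrt{\rho_0^{1/2}\omega\rho_0^{1/2}}$ on the support of $\rho_0$ gives
$$F(\omega,\rho_0)=1-\tfrac\mu2\operatorname{Tr}[Q\xi_{1/n}]+O\big(\mu^2\|\Delta_E(\xi_{1/n})\|_2^2\big)\ge1-C\mu/n .$$
Since fidelity is multiplicative,
$$\tfrac12\big\|\mathcal N_E[\mu\xi_{1/n},\rho_S]^{\otimes n}-\rho_0^{\otimes n}\big\|_1\le C\sqrt\mu. \tag{5}$$
A small enough $\lambda$ thus makes the code covert.

### B. Converse

Let $\psi$ be the state of $MKA^nS^n$ produced by a code, causal or not. Then
$$\psi_{MKS^n}=\psi_M\otimes\psi_K\otimes\rho_S^{\otimes n}. \tag{6}$$
Define the cost $w=\sum_in^{-g_i}P_i$, so that $\mathbb I/n\le w\le\mathbb I$. Let $w_k$ be its copy on position $k$, and put $W=\sum_kw_k$.

**Lemma 2.** *For every $\eta>0$ there is $C_\eta\ge1$ such that, for large $n$, every $(n,\epsilon,\delta)$ code satisfies $\mathbb P_\psi\{W>C_\eta\}\le\delta+\eta$.*

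*Proof.* See Appendix B.

Fix $\eta$ so small that $s=\sqrt{1-\epsilon}-\sqrt{\delta+\eta+\eta^2}>0$. Suppose that $0\le G\le\mathbb I$ commutes with $W$ and that $G\ge1-\eta$ on the subspace $\{W\le C_\eta\}$. Then $G$ moves a purification of $\psi$ by at most $\sqrt{\delta+\eta+\eta^2}$. By the triangle inequality,
$$\text{decoding succeeds with probability at least }s^2\text{ on the unnormalized input }G\psi G. \tag{7}$$

Let $\tilde\sigma$ be the state proportional to $\sigma+\Pi^\perp/n$. Then $\mathbb D(\sigma\|\tilde\sigma)\le d_B/n$ and $\|\log\tilde\sigma\|\le C\log n$. Decoding succeeds with probability $1/|\mathcal M|$ on $\psi_{MK}\otimes\tilde\sigma^{\otimes n}$. By data processing, any state $\omega_{MKB^n}$ on which it succeeds with probability at least $s^2$ satisfies
$$s^2\log|\mathcal M|-\log2\le\mathbb D(\omega_{MKB^n}\|\psi_{MK}\otimes\tilde\sigma^{\otimes n}). \tag{8}$$

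For $X_{RB}\ge0$, define
$$\Phi(X)=\operatorname{Tr}[X_R\log X_R]-\operatorname{Tr}[X\log X],\qquad J(X)=-\Phi(X)-\operatorname{Tr}[X_B\log\tilde\sigma].$$
Thus $\Phi$ is the conditional entropy and $J(X)=\mathbb D(X\|X_R\otimes\tilde\sigma)$. Both are homogeneous of degree one, and $J$ is subadditive.

**Lemma 3.** *Let $X_{RB},Y_{RB}\ge0$ have trace at most one, and let $n\ge3$. Then:*

*(a) $|\Phi(X)-\Phi(Y)|\le C(\|X-Y\|_1+1/n)\log n$.*

*(b) $|\Phi(X)-\Phi(Y)|\le C\,\mathsf d(X,Y)$.*

*(c) Let $\mathcal E$ be a channel on $B$ that fixes $\tilde\sigma$, and put $J_{\mathcal E}=J-J\circ\mathcal E$. For $0<\theta\le\frac12$,*
$$(1-\theta)J_{\mathcal E}(X)\le J_{\mathcal E}(Y)+C\big(\mathsf d(X,Y)^2/\theta+1/n\big)\log n .$$

*Proof.* See Appendix C.

By (3), the maps $\mathcal N_B$ and $\mathcal L_B\circ\operatorname{Tr}_A$ agree on $P\xi P$. Since $\mathbb I-P\le n^{\gamma_{\rm c}}w$, every $\xi_{RAS}\ge0$ satisfies
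$$\mathsf d\big(\mathcal N_B(\xi),\mathcal L_B(\xi_{RS})\big)^2\le4\operatorname{Tr}[\xi(\mathbb I-P)]\le4n^{\gamma_{\rm c}}\operatorname{Tr}[\xi w]. \tag{9}$$

*Causal Codes:* Put $\theta_0=\eta/C_\eta$ and $G_1=\sqrt{\mathbb I-\theta_0w}$. Modify the channel as follows. Before each use, measure $A_kS_k$ with Kraus operators $G_1$ and $\sqrt{\theta_0w}$. From the first occurrence of the second outcome, called an alarm, give the receiver $\tilde\sigma$ at every use. Since $G_1^{\otimes n}\ge\mathbb I-\theta_0W$, (7) shows that (8) applies to the modified output $\omega$.

Let $R=MKB^{k-1}$, and let $\xi^{(k)}$ be the unnormalized state of $RA_kS_k$ on the event of no earlier alarm. The first alarm occurs at time $k$ with probability $\theta_0\operatorname{Tr}[\xi^{(k)}w]$. Hence
$$\sum_k\operatorname{Tr}[\xi^{(k)}w]\le1/\theta_0 .$$
Causality gives $\xi^{(k)}_{RS}=\xi^{(k)}_R\otimes\rho_S$. By (9) and $(\mathbb I-G_1)^2\le w$, the operator $X_k=\mathcal N_B(G_1\xi^{(k)}G_1)$ satisfies
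$$\mathsf d(X_k,\xi^{(k)}_R\otimes\sigma)^2\le9n^{\gamma_{\rm c}}\operatorname{Tr}[\xi^{(k)}w].$$
Therefore
$$\begin{aligned}\mathbb D(\omega_{MKB^n}\|\psi_{MK}\otimes\tilde\sigma^{\otimes n})&\overset{(a)}=\sum_kJ(\omega_{MKB^k})\overset{(b)}\le\sum_kJ(X_k)\\&\overset{(c)}\le C\log n\sum_k\big(n^{\gamma_{\rm c}}\operatorname{Tr}[\xi^{(k)}w]+1/n\big)\le Cn^{\gamma_{\rm c}}\log n,\end{aligned}$$
where

- $(a)$ is the chain rule;
- $(b)$ holds by subadditivity, since $\omega_{MKB^k}-X_k$ has the form $Y_R\otimes\tilde\sigma$ with $Y_R\ge0$;
- $(c)$ is Lemma 3(c) with $\theta=\frac12$ and the channel $\mathcal E$ that replaces $B$ by $\tilde\sigma$, for which $J_{\mathcal E}=J$.

Together with (8), this proves the upper bound.

*The Case $\gamma_{\rm c}=0$:* Now $P$ projects onto $\ker Q$. Let $q_0$ be the least nonzero eigenvalue of $Q$, or $1$ if $Q=0$. The warden's test $\Pi_E^{\otimes n}$ gives $\operatorname{Tr}[\psi(\mathbb I-Q)^{\otimes n}]\ge1-\delta$, so $\operatorname{Tr}[\psi P^{\otimes n}]\ge1-\delta/q_0$. By (3), (6) and the gentle measurement lemma, the state of $MKB^n$ is within $4\sqrt{\delta/q_0}$ of $\psi_{MK}\otimes\sigma^{\otimes n}$ in trace norm. Hence $1-\epsilon\le1/|\mathcal M|+2\sqrt{\delta/q_0}$. This forces $|\mathcal M|=1$ for small $\epsilon$ and $\delta$. ∎

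## IV. Covert Communication with Non-Causal CSI

**Theorem 2 (Non-Causal Throughput).** *Assume $\gamma_{\rm c}>0$. If $\gamma_{\rm nc}>\gamma_{\rm c}$, then*
$$T_{\rm nc}(n)=\Theta\big(n^{\gamma_{\rm nc}}(\log n)^\kappa\big).$$
*If $\gamma_{\rm nc}=\gamma_{\rm c}$, then $T_{\rm nc}(n)$ is $\Omega(n^{\gamma_{\rm c}})$ and $O(n^{\gamma_{\rm c}}\log^2n)$.*

### A. Achievability

By Theorem 1, it suffices to treat $\gamma_{\rm nc}>\gamma_{\rm c}\ge\frac12$. We need Gel'fand–Pinsker coding at a vanishing rate.

**Lemma 4.** *For each $n$, let $\{p_U(u),\xi_u\}$ be a finite ensemble on $AS$ whose average $\bar\xi$ has $S$-marginal $\rho_S$. Suppose that $\Lambda=n[I(U;B)-I(U;S)]$ satisfies $\Lambda/\sqrt n\to\infty$. Then there are codes with $\lfloor e^{\Lambda/2}\rfloor$ messages, vanishing error probability, and $\|\hat\rho_{E^n}-\mathcal N_E(\bar\xi)^{\otimes n}\|_1\to0$.*

*Proof.* See Appendix D.

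The switch channel shows the idea. For uniform $u=\pm1$, take
$$v_u=|1\rangle\otimes(|+\rangle-u\alpha|-\rangle),\qquad \xi_u=\big[\tfrac18v_uv_u^\dagger,\ \tfrac12(\mathbb I+\tfrac u2Z)\big].$$
The warden's coin has bias $\alpha^2/16$, so $\alpha$ can be of order $n^{-1/4}$. With $h_2$ the binary entropy,
$$I(U;B)-I(U;S)=h_2(\tfrac14)-h_2(\tfrac14-\tfrac\alpha8)\ge\tfrac\alpha8\log3 .$$
Thus $\Lambda$ has order $n^{3/4}$. We now treat a general channel.

*The Signal:* Choose a maximizing pair $(i,j)\in\mathcal V_0$ with $g_i\ge g_j$, and with $g_i<1$ if $\kappa=1$. Then $g_i>\gamma_{\rm c}\ge g_j$. Choose a Hermitian $b\in\mathcal A$ of norm one, and unit vectors $e$ and $f$ in the ranges of $P_i$ and $P_j$, such that $y=e^\dagger\Delta_B^\dagger(b)f>0$. Put
$$p_i=n^{g_i-1},\qquad p_j=n^{g_j-1},\qquad v=\sqrt{p_i}\,e+\sqrt{p_j}\,f .$$
By (1), $vv^\dagger\le2C_0\xi_{1/n}$. Since $Pe=e$, (3) gives
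$$v^\dagger\Delta_B^\dagger(b)v=2y\sqrt{p_ip_j}+O(p_j),\qquad0\le v^\dagger\Delta_B^\dagger(\Pi^\perp)v\le p_j. \tag{10}$$

*A Lossless Ensemble:* Let $\nu$ be the least nonzero eigenvalue of $\sigma$, and put $\beta=1+\frac12\log(1/p_i)$. Take $p_U=(\frac\nu4,\frac12-\frac\nu4,\frac12)$ on $\{1,2,3\}$. On the support of $\sigma$, define the states
$$\sigma_1\propto\exp(\log\sigma+\beta b),\qquad p_U(2)\sigma_2=\tfrac12\sigma-\tfrac\nu4\sigma_1,\qquad\sigma_3=\sigma .$$
They have full rank on this support and average to $\sigma$. Moreover,
$$\sigma_1\ge\nu\exp(-2\beta)\Pi\ge\nu\exp(-2)\,p_i\,\sigma .$$
By (2), all three are fixed by $\mathcal L_B\circ\mathcal R_0$. So the states $\tau_u=\mathcal R_0(\sigma_u)$ average to $\rho_S$ and satisfy $\mathcal L_B(\tau_u)=\sigma_u$. By data processing in both directions, $\{\tau_u\}$ and $\{\sigma_u\}$ have the same Holevo information.

*Encoding:* For a small constant $\lambda>0$, put
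$$\zeta_1=\frac{\lambda\,vv^\dagger}{2C_0},\qquad\zeta_2=0,\qquad\zeta_3=\frac\nu2(\lambda\xi_{1/n}-\zeta_1),\qquad\xi_u=[\zeta_u,\tau_u].$$
These states are well defined because $\operatorname{Tr}\zeta_1\le\lambda p_i$, $\tau_1\ge\nu\exp(-2)p_i\rho_S$ and $\tau_3=\rho_S$. Their average is $[\frac{\nu\lambda}4\xi_{1/n},\rho_S]$. By (5), it contributes at most $\delta/2$ to the covertness measure when $\lambda$ is small.

*Rate Analysis:* Let the receiver apply the channel $\mathcal C(X)=\Pi X\Pi+\operatorname{Tr}[\Pi^\perp X]\sigma$. By (4), the resulting states are $\sigma_u+\mathcal C\Delta_B(\zeta_u)$. Then, for large $n$,
$$\begin{aligned}I(U;B)-I(U;S)&\overset{(a)}\ge\sum_up_U(u)\operatorname{Tr}\big[\mathcal C\Delta_B(\zeta_u)(\log\sigma_u-\log\sigma)\big]\\&\overset{(b)}=\frac{\nu\beta\lambda}{8C_0}\,v^\dagger\Delta_B^\dagger\big(b+\operatorname{Tr}[\sigma b]\Pi^\perp\big)v\overset{(c)}\ge\frac{\beta\sqrt{p_ip_j}}C,\end{aligned}$$
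where

- $(a)$ holds because the Holevo information is convex in the states, so it lies above its tangent at $(\sigma_u)$, where its value is $I(U;S)$;
- $(b)$ holds because only $u=1$ contributes, and $\mathcal C\Delta_B(\zeta_1)$ is traceless;
- $(c)$ follows from (10) and $p_j=o(p_i)$.

Thus $\Lambda=\Omega(n^{\gamma_{\rm nc}}(\log n)^\kappa)$. Since $\gamma_{\rm nc}>\frac12$, Lemma 4 applies.

### B. Converse

Lemma 2 bounds the cost only in probability. Projecting onto low costs would disturb the marginal (6), on which the Gel'fand–Pinsker converse relies. The next lemma bounds the expected cost while controlling that disturbance.

**Lemma 5.** *For large $n$ and every $(n,\epsilon,\delta)$ code, there is a state $\psi'$ of $MKA^nS^n$ on which decoding succeeds with probability at least $s^2$, and which satisfies*
$$\operatorname{Tr}[\psi'W]\le C,\qquad\psi'_{MKS^n}\le e^{C\sqrt n}\,\psi_{MK}\otimes\rho_S^{\otimes n}.$$

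*Proof.* See Appendix E.

**Lemma 6.** *Put $\Psi_n=n^{\gamma_{\rm c}}\log^2n+n^{\gamma_{\rm nc}}(\log n)^\kappa$. Every state $\xi_{RAS}$ satisfies*
$$J(\mathcal N_B(\xi))-\mathbb D(\xi_{RS}\|\xi_R\otimes\rho_S)\le C\Psi_n\operatorname{Tr}[\xi w].$$

*Proof.* See Appendix F.

Apply $\mathcal N_B$ to the first $k$ positions of $\psi'$, and define
$$D_k=\mathbb D\big(\psi'_{MKB^kS_{k+1}^n}\,\big\|\,\psi_{MK}\otimes\tilde\sigma^{\otimes k}\otimes\rho_S^{\otimes(n-k)}\big).$$
Lemma 5 gives $D_0\le C\sqrt n$. By the chain rule, $D_k-D_{k-1}$ is the left side of Lemma 6 for the state of $RA_kS_k$, where $R=MKB^{k-1}S_{k+1}^n$. Summing over $k$ and using (8),
$$s^2\log|\mathcal M|-\log2\le D_n\le C\sqrt n+C\Psi_n\operatorname{Tr}[\psi'W]\le C\Psi_n ,$$
since $\gamma_{\rm c}\ge\frac12$. This proves both upper bounds. ∎

**Remark 1 (Entanglement with the Receiver).** Neither converse uses that $K$ is classical. It may be the receiver's half of any finite-dimensional state shared with the transmitter, independent of the message and the CSI. Such assistance therefore never changes the exponents.

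### C. Positive Rates and Keyless Operation

**Corollary 1.** *Let $V$ be the span of the supports of all states $\xi_{AS}$ with $\xi_S=\rho_S$ and $\mathcal N_E(\xi)=\rho_0$. With a shared key, a positive rate is achievable with $\epsilon,\delta\to0$ if and only if $\Delta_B(vv^\dagger)\ne0$ for some $v\in V$. The condition is the same for causal and non-causal CSI.*

*Proof.* These states belong to every $\mathcal S_t$, so $V$ lies in the range of $P_1$. Conversely, a limit point $\xi_*$ of $\xi_t$ as $t\to0$ satisfies $\Delta_E(\xi_*)=0$ and $\xi_*\ge P_1/C_0$. Then $[\lambda\xi_*,\rho_S]$ is one of these states for small $\lambda$, so $V$ is the range of $P_1$.

The condition therefore says that $\gamma_{\rm c}=1$. If it holds, the scheme of Section III-A with $\xi_*$ in place of $\xi_{1/n}$ has a positive rate and $\delta=0$. Otherwise $\gamma_{\rm nc}\le(1+\gamma_{\rm c})/2<1$, and the rate vanishes by Theorems 1 and 2. ∎

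**Corollary 2.** *Suppose that the covert secret key capacity of [1] is positive. That is, without a prior key, the terminals can generate a key of positive rate with vanishing error, such that the key and the warden's output are asymptotically indistinguishable from a uniform key independent of $\rho_0^{\otimes n}$. Then Theorem 2 holds without a shared key, even if the message must also be secret.*

*Proof.* Given a code, replace its key by a uniform choice among $N=(2d_E)^n$ independent samples of the key. A second-moment bound shows that the warden's state changes by at most $(d_E^n/N)^{1/2}$ in expected trace norm. The error probability changes by at most $N^{-1/2}$ in expectation. So $O(n)$ key bits suffice, and $O(n)$ more provide a one-time pad for the message. Generate this key first, and run the code on a small constant fraction of the block. ∎

## V. Comparing Causal and Non-Causal CSI

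**Theorem 3 (Possible Exponents).** *Consider channels with $\gamma_{\rm c}>0$.*

*(a) If the CSI is separable, or if $\mathcal A=\mathbb C\Pi$, then $\gamma_{\rm nc}=\gamma_{\rm c}$.*

*(b) The pairs $(\gamma_{\rm c},\gamma_{\rm nc})$ that occur are exactly the rational pairs with*
$$\tfrac12\le\gamma_{\rm c}\le\gamma_{\rm nc}\le\tfrac12(1+\gamma_{\rm c}).$$
*Each occurs for a channel with a binary classical input and classical outputs, for which no shared key is needed.*

*Proof of (a).* If $\mathcal A=\mathbb C\Pi$, the claim follows from (3), since $\Delta_B^\dagger(\Pi)=-\Delta_B^\dagger(\Pi^\perp)$.

For separable CSI, $\mathcal N$ begins by measuring $S$ with some POVM $\{\Omega_y\}$. Let $b\in\mathcal A$ be a projection, and put $a=\mathcal L_B^\dagger(b)$. Since $b=\mathcal R_0^\dagger(a)$, the Kadison–Schwarz inequality gives
$$\operatorname{Tr}[\sigma b]=\operatorname{Tr}[\sigma b^2]\le\operatorname{Tr}[\rho_Sa^2]\le\operatorname{Tr}[\rho_Sa]=\operatorname{Tr}[\sigma b].$$
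So $a$ is a projection. Also $a=\sum_yc_y\Omega_y$ with $c_y\in[0,1]$. If $c_y>0$ then $\Omega_y(\mathbb I-a)=0$, and if $c_y<1$ then $\Omega_ya=0$. Hence $a$ commutes with every $\Omega_y$.

The channel and the sets $\mathcal S_t$ are therefore invariant under the unitary $\mathbb I_A\otimes(2a-\mathbb I)$. By uniqueness in Lemma 1, $a$ commutes with every $P_i$. It also commutes with $Y=\mathcal N_B^\dagger(b)-a=\Delta_B^\dagger(b)$, and $Ya\le0\le Y(\mathbb I-a)$.

By (3), $PYP=0$, so both of these semidefinite operators vanish on the range of $P$. Thus $YP=0$. Since $\mathcal A$ is spanned by projections, no pair in $\mathcal V_0$ involves a level above $\gamma_{\rm c}$.

*Proof of (b).* Necessity follows from Lemma 1 and Definition 2. Given an admissible pair, choose integers $0\le k_1\le k_2\le q$ with
$$\gamma_{\rm c}=1-\frac{k_2}{2q},\qquad\gamma_{\rm nc}=1-\frac{k_1+k_2}{4q}.$$
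Let $S=\mathbb C^{q+1}\otimes\mathbb C^2$ be maximally entangled with $\bar S$. Put $e_k=|k,+\rangle$ for $0\le k\le q$ and $f=|k_1,-\rangle$, and let $\Pi'$ project onto their span. Define
$$\begin{gathered}O_0=ff^\dagger-e_{k_2}e_{k_2}^\dagger,\qquad O_q=e_qe_q^\dagger,\\ O_k=e_ke_k^\dagger-\tfrac12(e_{k-1}e_{k+1}^\dagger+e_{k+1}e_{k-1}^\dagger)\quad(0<k<q).\end{gathered}$$

On the innocent input $A=0$, the receiver measures $Z$ on the qubit, and the warden gets a uniform label $(k,\pm)$. On input $A=1$, the receiver gets a fair coin. The warden then gets the outcome of the POVM with elements $(\Pi'\pm O_k)/(2q+2)$ and one additional element $\mathbb I-\Pi'$. For $\xi'=\langle1|\xi|1\rangle$, the function defining $\mathcal S_t$ is within constant factors of
$$\sum_k\operatorname{Tr}[\xi'O_k]^2+\operatorname{Tr}[\xi'(\mathbb I-\Pi')].$$

We claim that the $A=0$ block has level $1$. In the $A=1$ block, we claim that $e_k$ has level $1-k/(2q)$, $f$ has level $1-k_2/(2q)$, and $\mathbb I-\Pi'$ has level $0$.

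For the first half of (1), let $\xi\in\mathcal S_t$ and put $y_k=e_k^\dagger\xi'e_k+\sqrt t$. Positivity of $\xi'$ gives $y_k\le C\sqrt{y_{k-1}y_{k+1}}$, so $\log y_k+k^2\log C$ is convex in $k$. Since $y_0\le2$ and $y_q\le C\sqrt t$, we get $y_k=O(t^{k/2q})$. The test $O_0$ then bounds $f^\dagger\xi'f$. It remains to note that a positive matrix is at most its dimension times its diagonal.

For the second half, take $v=\sum_k\alpha^ke_k\pm\alpha^{k_2}f$. Then $v^\dagger O_kv=0$ for $k<q$, and $v^\dagger O_qv=\alpha^{2q}$. Average $vv^\dagger$ over both signs and over $\alpha\in[0,t^{1/4q}]$. The Hilbert matrix is positive definite, so this average dominates a constant multiple of
$$\sum_kt^{k/2q}e_ke_k^\dagger+t^{k_2/2q}ff^\dagger .$$
Add $t(\mathbb I-\Pi')$, scale by a small constant, and put the remaining weight on the innocent input. The result lies in $\mathcal S_t$, which proves the claim.

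As for the switch channel, $Z\in\mathcal A$ and the range of $\Delta_B^\dagger$ is spanned by $|1\rangle\langle1|\otimes Z$. This operator couples $e_{k_1}$ to $f$, and every other $e_k$ to a vector of level $0$. The exponents are thus as required.

Finally, a silent transmitter that measures $Z$ on its own qubit shares one secret bit per use with the receiver. This is causal and perfectly covert, so the argument of Corollary 2 removes the key in both settings. The same applies to the switch channel. ∎

## VI. Conclusions and Open Problems

With a shared key, the covert throughput exponents of a finite-dimensional quantum state-dependent channel are given by a minimum of levels for causal CSI and by an average of levels for non-causal CSI. The average can be larger only if the CSI is entangled and part of the state reaches the receiver without noise during silence. In particular, the switch channel has keyless throughput $\Theta(n^{3/4})$ with non-causal CSI. With causal CSI its throughput is $O(\sqrt n\log n)$, even with entanglement assistance.

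We have not determined the leading constants, nor the exact power of $\log n$ in Theorem 1 and in the second case of Theorem 2. The keyless exponents of general channels also remain open outside the setting of Corollary 2.

## Appendix A: Proof of Lemma 1

Write $d=d_Ad_S$ and $\xi^0=\phi_0\otimes\rho_S$. The set $\mathcal S_t$ is convex and compact. It contains $(1-ct)\xi^0+ct\,\mathbb I/d$ for a small constant $c$. So the determinant has a unique maximizer $\xi_t>0$ on $\mathcal S_t$. First-order optimality gives $\operatorname{Tr}[\xi_t^{-1}\xi]\le d$, and hence
$$\xi\le d\,\xi_t\quad\text{for all }\xi\in\mathcal S_t. \tag{11}$$
In particular, $\|\xi_t^{-1/2}\|=O(t^{-1/2})$.

The map $t\mapsto\xi_t^{1/2}$ is bounded and semialgebraic, so it has a Puiseux expansion at zero [21]. Thus, for some integer $N$ and matrices $X_k$,
$$\xi_t^{1/2}=\sum_{k=0}^{N-1}t^{k/2N}X_k+O(t^{1/2}). \tag{12}$$
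For $z\in(0,1]$, (11) gives $\|\xi_t^{-1/2}\xi_{z^{2N}t}^{1/2}\|\le\sqrt d$. By (12), the polynomial
$$z\mapsto\sum_kz^k\,t^{k/2N}\xi_t^{-1/2}X_k$$
is bounded on $(0,1]$, uniformly in $t$. Its degree is fixed, so its coefficients are bounded too. That is, $t^{k/N}X_kX_k^\dagger\le C\xi_t$. This also holds for $k=N$ if we set $X_N=\mathbb I$. Conversely, (12) and the Cauchy–Schwarz inequality give $\xi_t\le C\sum_{k\le N}t^{k/N}X_kX_k^\dagger$.

Let $V_k$ project onto the sum of the ranges of $X_0,\dots,X_k$, with $V_{-1}=0$. Write $\asymp$ for operator inequalities in both directions, up to constants. Then
$$\xi_t\asymp\sum_kt^{k/N}\sum_{l\le k}X_lX_l^\dagger\asymp\sum_kt^{k/N}V_k\asymp\sum_kt^{k/N}(V_k-V_{k-1}).$$
The nonzero differences are the $P_i$, with levels $1-k/N$. Together with (11), this proves (1). Also $g_1=1$, because $\operatorname{Tr}\xi_t=1$. Uniqueness holds because (1) identifies the range of $\sum_{g_i\le g}P_i$ as
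$$\Big\{v:\ \max_{\xi\in\mathcal S_t}v^\dagger\xi v=O(t^{1-g})\Big\}.$$

Finally, $\operatorname{Tr}[Q\Gamma_t]\le C_0t$ forces $QP_i=0$ whenever $g_i>0$. For a unit vector $v\in\ker Q$ and $a=\sqrt t/2$, the state $(1-a)\xi^0+a\,vv^\dagger$ lies in $\mathcal S_t$. By (1), $P_iv=0$ whenever $g_i<\frac12$. These two facts give the last assertion. ∎

## Appendix B: Proof of Lemma 2

We prove the bound $\delta+9\eta$, which suffices since $\eta$ is arbitrary. Constants here may depend on $\eta$.

A random permutation of the positions preserves covertness, the marginal $\rho_S^{\otimes n}$, and the law of $W$. So assume that $\psi_{A^nS^n}$ is permutation invariant. By [15, Thm. II.7], its marginal on $k$ positions is within $2d^2k/n$ of a mixture $\int\tau^{\otimes k}\mu(d\tau)$, measured in half the trace norm, where $d=d_Ad_S$. Take $k=\lfloor\eta n/(2d^2)\rfloor$, so that this error is at most $\eta$.

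Consider the following test on $E^k$. Measure each copy with a fixed informationally complete POVM that has $(\mathbb I-\Pi_E)/2$ as an element. Accept if this outcome never occurs and the empirical distribution is within Euclidean distance $(\eta k)^{-1/2}$ of its mean under $\rho_0$.

By Chebyshev's inequality, the test accepts $\rho_0^{\otimes k}$ with probability at least $1-\eta$. For a suitable $C$, it accepts $\omega^{\otimes k}$ with probability at most $\eta$ unless
$$\|\omega-\rho_0\|_2^2+\operatorname{Tr}[(\mathbb I-\Pi_E)\omega]\le C/n. \tag{13}$$
By covertness, it accepts the mixture with probability at least $1-\delta-2\eta$. So $\omega=\mathcal N_E(\tau)$ satisfies (13) outside a set of $\mu$-measure $\delta+3\eta$. The same argument on $S^k$ gives $\|\tau_S-\rho_S\|_2^2\le C/n$ outside a set of measure $3\eta$.

Every remaining $\tau$ lies in $\mathcal S_{C/n}$, because
$$\Delta_E(\tau)=(\mathcal N_E(\tau)-\rho_0)-\mathcal L_E(\tau_S-\rho_S).$$
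For such $\tau$, (1) gives $\operatorname{Tr}[\tau w]\le C\operatorname{Tr}[\Gamma_{1/n}w]\le C/n$. Put $W'=w_1+\dots+w_k$. Markov's inequality and the de Finetti bound give $\mathbb P_\psi\{W'>C'\}\le\delta+8\eta$ for some constant $C'$.

The outcomes of $w_1,\dots,w_n$ are exchangeable and lie in $[0,1]$. Given their multiset, $W'$ is the sum of a sample without replacement. Its mean is $kW/n$ and its variance is at most $kW/n$. For large enough $C_\eta$, Chebyshev's inequality gives $W'>C'$ with conditional probability at least $1-\eta$ whenever $W>C_\eta$. Hence $\mathbb P_\psi\{W>C_\eta\}\le\delta+9\eta$. ∎

## Appendix C: Proof of Lemma 3

Put $h(a,b)=a\log\frac{a+b}a+b\log\frac{a+b}b$. For $a\le1$, Gibbs' inequality gives
$$h(a,b)\le b\log n+a\log\tfrac n{n-1}\le b\log n+2/n. \tag{14}$$
For $X,Y\ge0$, let $\chi(X,Y)$ be $\operatorname{Tr}[X+Y]$ times the Holevo information of the two-element ensemble that they define. Then $\Phi(X+Y)-\Phi(X)-\Phi(Y)=\chi(X,Y)-\chi(X_R,Y_R)$. Hence
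$$0\le\Phi(X+Y)-\Phi(X)-\Phi(Y)\le\chi(X,Y)\le h(\operatorname{Tr}X,\operatorname{Tr}Y). \tag{15}$$
Also $|\Phi(X)|\le\operatorname{Tr}[X]\log d_B$.

*(a)* This is the Alicki–Fannes–Winter argument [22]. Write $X+N_-=Y+N_+$, where $N_\pm$ are the positive and negative parts of $X-Y$. Apply (14) and (15) to both sides.

For the other parts, fix any channel $\mathcal K$ into $RB$ and put $\varphi(v)=\Phi(\mathcal K(vv^\dagger))$. Suppose that $xx^\dagger+yy^\dagger=vv^\dagger+zz^\dagger$. The two pure ensembles have the same average, so they have the same $\chi$, which is at most $h(\|v\|^2,\|z\|^2)$. Data processing and (15) give
$$|\varphi(x)+\varphi(y)-\varphi(v)|\le h(\|v\|^2,\|z\|^2)+\|z\|^2\log d_B. \tag{16}$$
Let $u$ and $v$ purify $X$ and $Y$, with $\|u-v\|=\mathsf d(X,Y)\le\sqrt2$.

*(b)* Let $\mathcal K$ be the partial trace, let $\hat z$ be the unit vector along $u-v$, and put $g(a)=\varphi(v+a\hat z)-\varphi(v)$. For $0<a\le1$, apply (16) to the pair $v/\sqrt2,\ (v+2a\hat z)/\sqrt2$ and the pair $v+a\hat z,\ a\hat z$. This gives
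$$|g(2a)/(2a)-g(a)/a|\le C\sqrt a .$$
Keep doubling $a$ until it lies in $[1,2]$, where $|g|\le10\log d_B$. The errors form a geometric series, so $|g(a)|\le Ca$.

*(c)* Take
$$z=\sqrt{\tfrac{1-\theta}\theta}\,(u-v),\qquad x=\sqrt{1-\theta}\,u,\qquad y=\sqrt\theta\,v-\sqrt{1-\theta}\,z .$$
Then $xx^\dagger+yy^\dagger=vv^\dagger+zz^\dagger$. Apply (16) with $\mathcal K$ the partial trace, and again with $\mathcal K$ the partial trace followed by $\mathcal E$. The linear terms of $J$ contribute at most $2\|z\|^2\|\log\tilde\sigma\|$. Identifying vectors with their reduced operators and using (14),
$$J_{\mathcal E}(x)+J_{\mathcal E}(y)\le J_{\mathcal E}(v)+C(\|z\|^2+1/n)\log n .$$
Finally, $J_{\mathcal E}(y)\ge0$ by data processing, $J_{\mathcal E}(x)=(1-\theta)J_{\mathcal E}(X)$, and $\|z\|^2\le\mathsf d(X,Y)^2/\theta$. ∎

## Appendix D: Proof of Lemma 4

Put $N=\lceil e^{nI(U;S)+\Lambda/4}\rceil$. The key is a codebook $\{u^n(m,l)\}_{m\in\mathcal M,\,l\le N}$ drawn i.i.d. from $p_U$. The ideal input for message $m$ is $\xi^{(m)}=\frac1N\sum_l\xi_{u^n(m,l)}$. Its average over the key is $\bar\xi^{\otimes n}$.

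For $X\in\{S,B\}$, let $\tau_u$ be the state of $X$ given $U=u$, and let $\tau$ be their average. Let $\Theta$ project onto the eigenvalues of $\tau^{\otimes n}$ within a factor $e^{\Lambda/16}$ of $e^{-nH(X)}$. Define $\Theta_{u^n}$ likewise for $\tau_{u^n}$ and $e^{-nH(X|U)}$. The variance of a single-letter log-eigenvalue is bounded in terms of $d_X$ alone. By Chebyshev's inequality, each projection has average probability $1-O(n/\Lambda^2)\to1$.

*Encoding:* Take $X=S$ and $\tau'_{u^n}=\Theta\Theta_{u^n}\tau_{u^n}\Theta$. By gentle measurement, $\mathbb E\|\tau'_{U^n}-\tau_{U^n}\|_1\to0$. A second-moment bound gives
$$\mathbb E\Big\|\frac1N\sum_l\tau'_{U^n(m,l)}-\mathbb E\tau'_{U^n}\Big\|_1\le\Big(\frac{\operatorname{Tr}\Theta\cdot\max\operatorname{Tr}[\tau'^{\,2}_{u^n}]}N\Big)^{1/2}\le e^{-\Lambda/16}.$$
So $\mathbb E\|\xi^{(m)}_{S^n}-\rho_S^{\otimes n}\|_1\to0$. By Uhlmann's theorem, a channel on $\bar S^n$ prepares a state whose expected distance from $\xi^{(m)}$ vanishes. We use it as the encoder.

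*Decoding:* Take $X=B$, and use the square-root measurement built from the operators $\Theta\Theta_{u^n(m,l)}\Theta$. The Hayashi–Nagaoka inequality [23] bounds the error on ideal inputs by
$$o(1)+4|\mathcal M|Ne^{-nI(U;B)+\Lambda/8}\le o(1)+8e^{-\Lambda/8}.$$
Passing from ideal to actual inputs changes both the error and the warden's state by $o(1)$. ∎

## Appendix E: Proof of Lemma 5

Let $m=\lfloor\sqrt{\eta n/(2C_\eta)}\rfloor$. For $x=n\sin^2\vartheta\in[0,n]$, define the Fejér kernel
$$f(x)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2=\frac1{m^2}\sum_{a,b=1}^m\cos2(a-b)\vartheta .$$
These expressions show that
$$0\le f\le1,\qquad xf(x)\le n/m^2,\qquad1-f(x)\le2m^2x/n .$$
Hence (7) applies to $G=f(W)$. Let $\psi'$ be $G\psi G$ normalized. The normalizing trace lies in $[s^2,1]$, so decoding succeeds with probability at least $s^2$. Also $\operatorname{Tr}[\psi'W]\le n/(m^2s^2)\le C$.

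In terms of the Chebyshev polynomial $\mathrm{Ch}_m$,
$$f(ny)=\frac{1-\mathrm{Ch}_m(1-2y)}{2m^2y}.$$
This is a polynomial in $y$ of degree less than $m$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $7^m$. Expanding the powers of $W/n$ gives $G=\sum_lc_lO_l$, where $\sum_l|c_l|\le7^m$ and each $O_l$ is a contraction on at most $m$ positions. By the Cauchy–Schwarz inequality,
$$G\psi G\le7^m\sum_l|c_l|\,O_l\psi O_l^\dagger .$$

Let $O$ be a contraction on a set $\mathcal I$ of at most $m$ positions. Tracing out those positions from $O\psi O^\dagger$ gives at most the corresponding marginal of $\psi$. We also have $X_{RS}\le d_S\,X_R\otimes\mathbb I_S$ for every $X\ge0$. Applying this at each position in $\mathcal I$ and using (6),
$$(O\psi O^\dagger)_{MKS^n}\le\big(d_S\|\rho_S^{-1}\|\big)^m\,\psi_{MK}\otimes\rho_S^{\otimes n}.$$
Since $m=O(\sqrt n)$, the claim follows. ∎

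## Appendix F: Proof of Lemma 6

Put $x=\operatorname{Tr}[\xi w]\ge1/n$, $\omega=\mathcal N_B(\xi)$ and $\omega^0=\mathcal L_B(\xi_{RS})$. Let
$$\ell=\mathbb D(\xi_{RS}\|\xi_R\otimes\rho_S)-\mathbb D(\omega^0\|\xi_R\otimes\sigma)\ge0$$
be the information lost in the idle channel. Since $J(\omega^0)\le\mathbb D(\omega^0\|\xi_R\otimes\sigma)+d_B/n$, it suffices to prove
$$J(\omega)-J(\omega^0)\le\ell+C\Psi_nx. \tag{17}$$

*Step 1: Projecting onto the noiseless part.* Let $\mathcal R_t(X)=\rho_S^{-it}\mathcal R_0(\sigma^{it}X\sigma^{-it})\rho_S^{it}$. Let $\mathcal R$ be the average of $\mathcal R_{t/2}$ under the density $\frac\pi2(\cosh\pi t+1)^{-1}$. By [17, Thm. 2.1, Remarks 2.2 and 2.4],
$$\ell\ge-2\log F(\xi_{RS},\mathcal R(\omega^0))\ge\mathsf d(\xi_{RS},\mathcal R(\omega^0))^2 .$$
So the channel $\mathcal T=\mathcal L_B\circ\mathcal R$ on the support of $\sigma$ satisfies $\mathsf d(\omega^0,\mathcal T\omega^0)\le\sqrt\ell$.

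The averages $\mathcal T_N=\frac1N\sum_{k=1}^N\mathcal T^k$ converge to a channel $\mathcal E_0$ that fixes $\sigma$ and satisfies $\mathcal T\mathcal E_0=\mathcal E_0\mathcal T=\mathcal E_0^2=\mathcal E_0$.

The range of $\mathcal E_0^\dagger$ lies in $\mathcal A$. Indeed, any $b$ in this range is fixed by $\mathcal T^\dagger$, so it is an average of the operators $(\mathcal L_B\mathcal R_t)^\dagger(b)$. By the Kadison–Schwarz inequality, none of them is longer than $b$ in the Hilbert norm $\operatorname{Tr}[\sigma b^\dagger b]^{1/2}$. By strict convexity and continuity, they all equal $b$, including the one with $t=0$.

*Step 2: Small loss implies closeness to the noiseless part.* The supports of the Choi matrices of $\mathcal T_N$ increase with $N$, so they stabilize. The stable support contains that of $\mathcal E_0$. Hence, for some fixed $N$ and $c\in(0,1)$,
$$\mathcal T_N=c\,\mathcal E_0+(1-c)\mathcal T',$$
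where $\mathcal T'$ is a channel with $\mathcal T'\mathcal E_0=\mathcal E_0$. The triangle inequality, contractivity and joint convexity give
$$\mathsf d(\omega^0,\mathcal T_N\omega^0)\le N\sqrt\ell,\qquad\mathsf d(\mathcal T_N\omega^0,\mathcal E_0\omega^0)\le\sqrt{1-c}\;\mathsf d(\omega^0,\mathcal E_0\omega^0).$$
Combining these, $\mathsf d(\omega^0,\mathcal E_0\omega^0)^2\le C\ell$.

*Step 3: The noisy part.* Extend $\mathcal E_0$ to the channel $\mathcal E(X)=\mathcal E_0(\Pi X\Pi)+\Pi^\perp X\Pi^\perp$, which is idempotent and fixes $\tilde\sigma$. Since $J_{\mathcal E}(\mathcal E\omega^0)=0$, Step 2 and Lemma 3(c) with $\theta=\frac12$ give
$$J_{\mathcal E}(\omega^0)\le C_1(\ell+1/n)\log n$$
for some $C_1\ge1$. Apply Lemma 3(c) again, to $\omega$ and $\omega^0$ with $\theta=1/(2C_1\log n)$. Using (9) and $(1-\theta)^{-1}\le1+2\theta$,
$$J_{\mathcal E}(\omega)-J_{\mathcal E}(\omega^0)\le2\theta J_{\mathcal E}(\omega^0)+Cn^{\gamma_{\rm c}}x\log^2n\le\ell+Cn^{\gamma_{\rm c}}x\log^2n. \tag{18}$$

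*Step 4: The noiseless part.* It remains to bound
$$J(\mathcal E\omega)-J(\mathcal E\omega^0)=\Phi(\mathcal E\omega^0)-\Phi(\mathcal E\omega)-\operatorname{Tr}[\mathcal E\Delta_B(\xi)\log\tilde\sigma]. \tag{19}$$
By Step 1, $\mathcal E_0(\Pi\Delta_B(P_i\xi P_j)\Pi)=0$ unless $(i,j)\in\mathcal V_0$. For every pair,
$$\|P_i\xi P_j\|_1\le\sqrt{\operatorname{Tr}[\xi P_i]\operatorname{Tr}[\xi P_j]}\le n^{(g_i+g_j)/2}x .$$
By (3), the block $\Pi^\perp\Delta_B(\xi)\Pi^\perp$ is positive and has trace at most $n^{\gamma_{\rm c}}x$. Therefore
$$\|\mathcal E\Delta_B(\xi)\|_1\le\Big(2\sum_{(i,j)\in\mathcal V_0}n^{(g_i+g_j)/2}+n^{\gamma_{\rm c}}\Big)x. \tag{20}$$

The operator $\log\tilde\sigma$ is $O(1)$ on $\Pi$ and $O(\log n)$ on $\Pi^\perp$. So the last term of (19) is at most $C(n^{\gamma_{\rm nc}}+n^{\gamma_{\rm c}}\log n)x$ in absolute value. By (20) and Lemma 3(a), the entropy difference in (19) is at most $Cn^{\gamma_{\rm nc}}x\log n$. This suffices when $\kappa=1$.

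When $\kappa=0$, put $P'=\sum_{g_i>2\gamma_{\rm nc}-1}P_i$ and $\xi'=P'\xi P'$. Since $x\ge1/n$,
$$\mathsf d(\xi,\xi')\le\sqrt{n^{2\gamma_{\rm nc}-1}x}\le n^{\gamma_{\rm nc}}x .$$
By Lemma 3(b), replacing $\xi$ by $\xi'$ changes each entropy in (19) by at most $Cn^{\gamma_{\rm nc}}x$. Every maximizing pair of $\mathcal V_0$ includes the level $2\gamma_{\rm nc}-1$, which $P'$ removes. So the analogue of (20) for $\xi'$ involves only exponents strictly below $\gamma_{\rm nc}$. Lemma 3(a) then bounds the remaining entropy difference by $Cn^{\gamma_{\rm nc}}x$.

In both cases (19) is at most $C\Psi_nx$. Adding (18) proves (17). ∎

## References

[1] H. ZivariFard, R. A. Chou, and X. Wang, "Covert communication and key generation over quantum state-dependent channels," arXiv:2511.17504, 2025.

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

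[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[4] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

[5] S.-H. Lee, L. Wang, A. Khisti, and G. W. Wornell, "Covert communication with channel-state information at the transmitter," *IEEE Trans. Inf. Forensics Security*, 2018.

[6] H. ZivariFard, M. R. Bloch, and A. Nosratinia, "Keyless covert communication via channel state information," *IEEE Trans. Inf. Theory*, 2022.

[7] L. Wang, "Optimal throughput for covert communication over a classical-quantum channel," arXiv:1603.05823.

[8] M. S. Bullock, A. Sheikholeslami, M. Tahmasbi, R. C. Macdonald, S. Guha, and B. A. Bash, "Fundamental limits of covert communication over classical-quantum channels," arXiv:1601.06826.

[9] E. Zlotnick, B. Bash, and U. Pereg, "Entanglement-assisted covert communication via qubit depolarizing channels," arXiv:2305.05477.

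[10] H. ZivariFard, X. Wang, and A. Ashikhmin, "From classical to quantum channels: Achieving positive covert rates," arXiv:2609.36162, 2026.

[11] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[12] F. Dupuis, "The capacity of quantum channels with side information at the transmitter," in *Proc. IEEE ISIT*, 2009.

[13] A. Anshu, M. Hayashi, and N. A. Warsi, "Secure communication over fully quantum Gel'fand–Pinsker wiretap channel," *IEEE Trans. Inf. Theory*, 2020.

[14] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, 2000.

[15] M. Christandl, R. König, G. Mitchison, and R. Renner, "One-and-a-half quantum de Finetti theorems," *Commun. Math. Phys.*, 2007.

[16] I. Arad, A. Kitaev, Z. Landau, and U. Vazirani, "An area law and sub-exponential algorithm for 1D systems," arXiv:1301.1162.

[17] M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter, "Universal recovery maps and approximate sufficiency of quantum relative entropy," *Ann. Henri Poincaré*, 2018.

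[18] L. Gao and C. Rouzé, "Complete entropic inequalities for quantum Markov chains," arXiv:2102.04146.

[19] L. Gao, M. Junge, N. LaRacuente, and H. Li, "Complete order and relative entropy decay rates," arXiv:2209.11684.

[20] M. M. Wolf, *Quantum Channels and Operations: Guided Tour*, lecture notes, 2012.

[21] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[22] A. Winter, "Tight uniform continuity bounds for quantum entropies," *Commun. Math. Phys.*, 2016.

[23] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," *IEEE Trans. Inf. Theory*, 2003.
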